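# A Universal Family of Facets for the p-Median Polytope with p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $p\ge2$ we extend de Farias's family of facets of the p-median polytope, and we characterize the members of the extended family that define facets. None of them is valid for the uncapacitated facility location polytope. Given sufficiently many warehouses and clients, every nonnegative integer matrix occurs, up to a positive factor, among the coefficients of one of these facets. With $n$ warehouses, $n$ clients and $2\le p=o(n)$, the extended family has $n^{(1-o(1))n^2}$ facets, whereas the original one has at most $(n+1)^n$. The exponent is best possible: for $2\le p\le n$, this polytope has $n^{(1+o(1))n^2}$ facets in all.

Keywords: integer programming, p-median, facility location, facets, 0/1 polytopes

## 1 Introduction

In the *p-median problem* we are given warehouses $M=\{1,\dots,m\}$, clients $N=\{1,\dots,n\}$, and a cost for serving each client from each warehouse. At most $p$ warehouses may be opened, and all clients must be served as cheaply as possible. Write $y_i=1$ if warehouse $i$ is open and $x_{ij}=1$ if it serves client $j$. As in de Farias [8], we move the requirement that every client be served into the objective function. The constraints are then

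$$\sum_{i\in M}x_{ij}\le1,\qquad j\in N,\tag{1}$$

$$x_{ij}\le y_i,\qquad i\in M,\ j\in N,\tag{2}$$

$$\sum_{i\in M}y_i\le p,\tag{3}$$

$$x_{ij},\,y_i\in\{0,1\},\qquad i\in M,\ j\in N.\tag{4}$$

The convex hull $PS$ of the solutions of (1)–(4) is the *p-median polytope*. Omitting (3), or taking $p=m$, gives the *uncapacitated facility location* (UFL) polytope.

Facets of the UFL polytope were found by Cornuéjols and Thizy [7] and by Cho et al. [5, 6]. Galli, Letchford and Miller [12] added an exponentially large family and a facility augmentation procedure. Versions of the p-median polytope on graphs are studied in [1, 2, 9]. De Farias [8] gave a family of at most $(n+1)^m$ facets of $PS$ that are not valid for the UFL polytope. The work closest to ours is that of Zhao and Posner [13], who use an extended formulation to generalize the facets of [8] and [9]. General 0/1 polytopes can have superexponentially many facets [3, 4], but we know of no earlier determination of the growth rate for $PS$ or for the UFL polytope.

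We extend the theorem of de Farias, for $p\ge2$, in three steps.

- We attach to his inequality a second one, the *seed*, on other warehouses and clients. We give necessary and sufficient conditions for the result to define a facet (Theorem 2). The empty seed gives his theorem.
- We construct explicit seeds that contain any prescribed nonnegative integer matrix, with a bound on the number of additional warehouses and clients needed (Theorem 3).
- We count the resulting facets, and all facets of $PS$, when $m$ and $n$ are polynomially related and $\mu=\min\{m,n,m^p/n\}\to\infty$ (Theorem 4). The logarithm of the total number is $\Theta(mn\log\mu)$. The new family attains this order if $p\le(1-\varepsilon)\min\{m,n\}$ for a fixed $\varepsilon>0$. For $m=n$ and $p=o(n)$, both logarithms are $(1+o(1))n^2\log n$.

We do not claim that the new family contains that of [13]. Our comparison with earlier work is by size. In the last range above, no family of facets has a larger exponent, and a family whose $x$-coefficients are bounded integers has only $2^{O(n^2)}$ members.

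Section 2 introduces the inequalities and characterizes those that define facets. Section 3 contains the explicit seeds and the counting results.

## 2 The p-Median Polytope

We assume throughout that $p\ge2$. For a set $L$ of warehouses and a set $J$ of clients, a *solution on* $L\times J$ is a point satisfying (1)–(4) with $L,J$ in place of $M,N$. Let $P(L,J)$ be the convex hull of these solutions, so that $PS=P(M,N)$. A *root* of a valid inequality is a solution that satisfies it with equality. We write $w(T)=\sum_{j\in T}w_j$, $t^+=\max\{t,0\}$ and $[k]=\{1,\dots,k\}$.

The polytope $P(L,J)$ is full-dimensional, because it contains the origin and all solutions in which one open warehouse serves at most one client. Hence a nonzero valid inequality defines a facet if and only if every linear equation satisfied by all its roots is a multiple of its own equation.

Our starting point is Theorem 2 of [8]. That result needs $p\ge2$, since Theorem 1 of [8] shows that all facets are trivial when $p=1$.

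**Theorem 1 (de Farias [8])** *Take $N'\subseteq N$ with $|N'|\ge p+1$, and partition $M$ into nonempty sets $M'$ and $M_j$, $j\in N'$. The following inequality defines a facet of $PS$:*

$$\sum_{j\in N'}\ \sum_{i\in M_j\cup M'}x_{ij}\le p+(|N'|-p)\sum_{i\in M'}y_i.\tag{5}$$

We keep the assumptions that $|N'|\ge p+1$ and that the sets $M'$ and $M_j$, $j\in N'$, are nonempty and disjoint. We no longer require them to cover $M$. Put

$$L=M\setminus\Big(M'\cup\bigcup_{j\in N'}M_j\Big),\qquad J=N\setminus N'.$$

Let $\Pi$ be the polyhedron of all $(c,\alpha,\beta,w)\in\mathbb R^{L\times J}\times\mathbb R^L\times\mathbb R\times\mathbb R^J$ such that

$$\sum_{i\in L}\sum_{j\in J}c_{ij}x_{ij}\le\beta+\sum_{i\in L}\alpha_iy_i\qquad\text{for every solution $(x,y)$ on }L\times J,\tag{6}$$

$$\sum_{j\in T}(c_{ij}-w_j)\le\alpha_i-1,\qquad i\in L,\ T\subseteq J,\tag{7}$$

$$w_j\ge0,\qquad j\in J.\tag{8}$$

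Taking $T=\emptyset$ gives $\alpha_i\ge1$. Up to signs, (7) is the condensed dual of the UFL relaxation used by Erlenkotter [10], with opening costs $\alpha_i-1$.

A *seed* is a point of $\Pi$ for which the inequality $cx\le\beta+\alpha y$ has a root. We call the roots of this inequality the roots of the seed.

**Theorem 2** *Let $\sigma=(c,\alpha,\beta,w)$ be a seed, and let $\Delta=|N'|-p+w(J)-\beta$. The inequality*

$$\sum_{j\in N'}\ \sum_{i\in M_j\cup M'}x_{ij}+\sum_{j\in J}\Big(\sum_{i\in L}c_{ij}x_{ij}+w_j\sum_{i\in M'}x_{ij}\Big)\le p+\beta+\sum_{i\in L}(\alpha_i-1)y_i+\Delta\sum_{i\in M'}y_i\tag{9}$$

*is valid for $PS$ and is not valid for the UFL polytope. It defines a facet of $PS$ if and only if*

*(i) $\sigma$ is a vertex of $\Pi$;*

*(ii) each $i\in L$ is open in some root of $\sigma$; and*

*(iii) each $j\in J$ with $w_j>0$ is unserved in some root of $\sigma$ that has fewer than $p$ open warehouses.*

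If $L=\emptyset$, then $\Pi=\{\beta\ge0,\ w\ge0\}$. Its only vertex is the origin, conditions (ii) and (iii) are vacuous, and (9) becomes (5). We give two less degenerate cases ahead of the proof.

**Example 1** Take $m=7$, $n=6$, $p=2$, $L=J=\{1,2,3\}$, $M_j=\{j\}$ for $j\in N'=\{4,5,6\}$, and $M'=\{7\}$. Let

$$X=x_{12}+x_{13}+x_{21}+x_{23}+x_{31}+x_{32},\qquad Y=x_{44}+x_{55}+x_{66}+x_{74}+x_{75}+x_{76}.$$

The odd-cycle inequality $X\le1+y_1+y_2+y_3$ defines a facet of the UFL polytope on $L\times J$ [5, 7]. Its roots have one or two open warehouses. With $w=(1,1,1)$ it yields, by Corollary 1 below, the facet

$$X+x_{71}+x_{72}+x_{73}+Y\le3+3y_7.$$

A seed need not itself define a facet. The inequality $\frac12X\le y_1+y_2+y_3$ follows from (2). With $w=(\frac12,\frac12,\frac12)$ it is nevertheless a vertex of $\Pi$, because the active constraints give $\beta=0$, $\alpha_i=1$, $c_{ii}=0$, and $c_{ij}=w_j$, $w_i+w_j=1$ for $i\ne j$. It yields the facet

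$$X+x_{71}+x_{72}+x_{73}+2Y\le4+5y_7.\qquad\square$$

**Proof of Theorem 2** Applying (6) to the origin gives $\beta\ge0$. Consider a root of $\sigma$ with open set $S$, in which $i\in S$ serves the set $T_i$. By (7) and (8), $\beta\le\sum_{i\in S}(w(T_i)-1)\le w(J)$. Thus

$$0\le\beta\le w(J)\qquad\text{and}\qquad\Delta\ge1.\tag{10}$$

*Validity.* Let $(x,y)$ be a solution on $M\times N$. If no warehouse of $M'$ is open, the slack of (9) is

$$\Big[\beta+\sum_{i\in L}\alpha_iy_i-\sum_{i\in L}\sum_{j\in J}c_{ij}x_{ij}\Big]+\Big[p-\sum_{i\in L}y_i-\sum_{j\in N'}\sum_{i\in M_j}x_{ij}\Big].\tag{11}$$

The first bracket is nonnegative by (6), and the second by (2) and (3).

Suppose instead that a warehouse of $M'$ is open. Let $N_1$ be the set of $j\in N'$ served from $M_j\cup M'$, and let $J_1$ be the set of $j\in J$ served from $L\cup M'$. By (7), the left side of (9) is at most $|N_1|+w(J_1)+\sum_{i\in L}(\alpha_i-1)y_i$. Since $\Delta>0$, the slack is at least

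$$|N'\setminus N_1|+w(J\setminus J_1)\ge0.\tag{12}$$

So (9) is valid for $PS$.

Given a root of $\sigma$ with $k$ open warehouses and a set $U\subseteq N'$, we *pad* the root with $U$ by opening, for each $j\in U$, one warehouse of $M_j$ to serve $j$. By (11), the slack at the resulting point is $p-k-|U|$. For $|U|=p-k$ we obtain a root of (9). For $U=N'$ we obtain a point of the UFL polytope that violates (9).

*Necessity.* If (i) fails, then $\sigma$ is the midpoint of two distinct points of $\Pi$. Both are seeds, since a root of $\sigma$ is a root of each. The coefficients of (9) are affine in $\sigma$ and determine $\sigma$, so (9) is the average of two distinct valid inequalities. They are not proportional, because both have coefficient 1 on $x_{ij}$ for $j\in N'$, $i\in M_j$. Hence (9) does not define a facet.

Suppose (ii) fails for $i\in L$, and take $j\in N'$. By (11) and (12), every root of (9) has $x_{ij}=0$.

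Suppose (iii) fails for $j\in J$, and take $i\in M_{j'}$ for some $j'\in N'$. Consider a root of (9) with $x_{ij}=1$. By (12), it has no open warehouse in $M'$. By (11), its restriction to $L\times J$ is a root of $\sigma$. This restriction has fewer than $p$ open warehouses and leaves $j$ unserved, a contradiction. So again every root of (9) has $x_{ij}=0$.

In both cases the equation $x_{ij}=0$ is not a multiple of the equation of (9), so (9) does not define a facet.

*Sufficiency.* Assume (i)–(iii), and let

$$\sum_{i\in M}\sum_{j\in N}\gamma_{ij}x_{ij}=\delta_0+\sum_{i\in M}\delta_iy_i\tag{13}$$

hold at all roots of (9). For $u\in M'$, let $Q^u$ be the solution in which only $u$ is open and it serves all clients. This is a root of (9).

Let $j\in N'$ and $i\in M_j$. The point $Q^u$ remains a root if we also open $i$, and again if we then transfer $j$ to $i$. Therefore $\delta_i=0$, and $\gamma_{ij}$ has a common value $\gamma_j$ for all $i\in M_j\cup M'$.

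The seed has a root with $k<p$ open warehouses. This follows from (iii) if $w\ne0$; if $w=0$, the origin is a root by (10). Padding this root shows that $\sum_{j\in U}\gamma_j$ is the same for all $U\subseteq N'$ of size $p-k$. Since $1\le p-k<|N'|$, all $\gamma_j$ are equal. After subtracting a multiple of the equation of (9), we may assume that they are zero. We show that (13) then vanishes identically.

If (9) has coefficient zero on $x_{ij}$, and some root has $i$ open and $j$ unserved, then assigning $j$ to $i$ gives another root, so $\gamma_{ij}=0$. This applies in the following cases.

- For $i\in M_{j'}$ and $j\in N'\setminus\{j'\}$, pad a root with fewer than $p$ open warehouses, using $i$ and a set $U$ with $j'\in U$, $j\notin U$.
- For $i\in M_{j'}$ and $j\in J$ with $w_j>0$, pad the root given by (iii), using $i$.
- For $i\in M_{j'}$ and $j\in J$ with $w_j=0$, start from $Q^u$, open $i$, and leave $j$ unserved.
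- For $i\in L$ and $j\in N'$, pad the root given by (ii) with a set $U$ that avoids $j$.

Now fix $u\in M'$. Padding an arbitrary root $(x,y)$ of $\sigma$ gives

$$\sum_{i\in L}\sum_{j\in J}\gamma_{ij}x_{ij}=\delta_0+\sum_{i\in L}\delta_iy_i.$$

If (7) is active for $(i,T)$, then opening $i$ in $Q^u$ and transferring $T$ to it gives a root of (9). Hence

$$\sum_{j\in T}(\gamma_{ij}-\gamma_{uj})=\delta_i.$$

If (8) is active for $j$, then leaving $j$ unserved in $Q^u$ gives $\gamma_{uj}=0$.

Thus the vector $\big((\gamma_{ij})_{i\in L,j\in J},(\delta_i)_{i\in L},\delta_0,(\gamma_{uj})_{j\in J}\big)$ satisfies the homogeneous equation of every constraint of $\Pi$ that is active at $\sigma$. By (i), it is zero. Evaluating (13) at $Q^u$ then gives $\delta_u=0$. Since $u\in M'$ was arbitrary, all coefficients of (13) vanish. $\square$

**Corollary 1** *Let $L,J\ne\emptyset$, and let $cx\le\beta+\alpha y$ define a facet of $P(L,J)$ with $\alpha>0$, scaled so that $\min_i\alpha_i=1$. Suppose each client of $J$ is unserved in some root with fewer than $p$ open warehouses. Then (9) defines a facet of $PS$ for every vertex $w$ of*

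$$W=\{w\in\mathbb R^J:\ w\text{ satisfies (7) and (8)}\},$$

*and $W$ has a vertex. If $p>\min\{|L|,|J|\}$, then every facet of the UFL polytope on $L\times J$ with $\alpha>0$ satisfies the hypotheses after scaling.*

**Proof** The set $W$ lies in the nonnegative orthant and contains all sufficiently large vectors, so it has a vertex $w$. Let $(c',\alpha',\beta',w')$ satisfy the homogeneous equations of the constraints active at $(c,\alpha,\beta,w)$. Those from (6) give $(c',\alpha',\beta')=\lambda(c,\alpha,\beta)$ for some $\lambda$. For a warehouse with $\alpha_i=1$, constraint (7) with $T=\emptyset$ is active, so $\lambda=0$. Then $w'=0$, because $w$ is a vertex of $W$. This proves (i).

A facet cannot satisfy the two independent equations $y_i=0$ and $x_{ij}=0$, which proves (ii). Condition (iii) is assumed.

For the last statement, $\alpha>0$ forces each open warehouse in a root of the UFL inequality to serve a client. So all roots have at most $\min\{|L|,|J|\}<p$ open warehouses, and the inequality defines a facet of $P(L,J)$. No client $j$ is served in all roots, since $\sum_ix_{ij}=1$ is not a multiple of an equation with $\alpha\ne0$. $\square$

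## 3 Size of the Family

The next theorem shows that the coefficients of the facets (9) can be prescribed freely on a large block.

**Theorem 3** *Let $p\ge2$, let $q,r,K\ge1$ be integers, and let $C\in\{0,\dots,K\}^{q\times r}$. If*

$$\min\{m-q,\ n-r\}\ge p+20\big(K+\sqrt{rK}\big),$$

*then $PS$ has a facet of the form (9) whose matrix of $x$-coefficients contains a positive multiple of $C$ as a submatrix.*

Let $F$ be the number of facets of $PS$, and let $F^*$ be the number of those that have the form (9).

**Theorem 4** *Fix an integer $R\ge1$. Let $(m,n,p)$ run through a sequence with $2\le p\le m$, $n\le m^R$, $m\le n^R$ and*

$$\mu=\min\{m,\ n,\ m^p/n\}\to\infty.$$

*(a) We have $(1-o(1))\,mn\log\mu\le\log F\le(R+o(1))\,mn\log\mu$.*

*(b) If $n\le m^{1+o(1)}$ or $n\ge m^{p-1}$, then $\log F=(1+o(1))\,mn\log\mu$.*

*(c) If $p\le(1-\varepsilon)\min\{m,n\}$ for a fixed $\varepsilon>0$, then $\log F^*\ge(1-o(1))(m-p)(n-p)\log\mu$.*

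Thus $F^*=F^{1-o(1)}$ in the range of (b) whenever $p=o(\min\{m,n\})$. By contrast, an inequality (5) is determined by saying which of the sets $M'$, $M_j$ contains each warehouse, so there are at most $(n+1)^m$ of them. The case $p=m$ of (a) and (b) counts the facets of the UFL polytope. Outside the range of (b), we do not determine the leading constant.

### 3.1 Explicit Seeds

**Proposition 1** *Let $s,K,q\ge1$ and $a,b\ge4$ be integers, and put $h=a^s$. Suppose*

$$|L|=q+sa+2bK+K+2,\qquad|J|\ge hb+2bK+s+3.$$

*For each $C\in\{0,\dots,K\}^{q\times(h-1)b}$ there is an integer inequality $cx\le\beta+\alpha y$ such that:*

*(a) $c\ge0$, $\alpha>0$, and $C$ is a submatrix of $c$;*

*(b) it defines a facet of the UFL polytope on $L\times J$, and of $P(L,J)$ for every $p\ge s+1$;*

*(c) each client is unserved in some root with at most $s$ open warehouses.*

*Different matrices $C$ give inequalities that are not proportional.*

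The construction groups the clients into cells, and each cell is the only one missed by some set of $s$ warehouses. Indexing clients by sets of warehouses goes back to [7]. Here it allows a few warehouses to determine the coefficients of many clients.

**Proof** *Construction.* Put

$$B=bK,\qquad A=(h-h/a)B,\qquad\beta=(h-1)B.$$

Note that $A\ge B$. The *core clients* are the pairs $(\omega,g)\in[a]^s\times[b]$. Those with first component $\omega$ form the *cell* $\omega$. Fix three distinct cells $\omega^0,\omega^1,\omega^2$. There are three kinds of warehouses, with the following coefficients on the core clients.

- **Selectors.** For $t\in[s]$ and $u\in[a]$, the selector $(t,u)$ has coefficient $K$ on $(\omega,g)$ if $\omega_t\ne u$, and 0 otherwise. Its core coefficients sum to $A$.
- **Probes.** For $g\in[b]$ and $k\in[K]$, the *plain probe* $(g,k)$ has coefficient $k$ on $(\omega,g)$ for every $\omega$, and 0 on the other core clients. The *shifted probe* $(g,k)$ is obtained from it by moving one unit from $(\omega^1,g)$ to $(\omega^1,g+1)$, with $g+1$ read cyclically in $[b]$. The *full probe* $\tau$ has coefficient $K$ on all core clients. The coefficients of a probe $\ell$ have the same sum $\kappa_\ell$ on every cell, namely $k$ for plain and shifted probes and $B$ for $\tau$.
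- **Carriers.** These have coefficient 0 on the cell $\omega^0$. On the other $(h-1)b$ core clients, $q$ carriers have the rows of $C$ as coefficients. There are $K+1$ further carriers $\rho_0,\dots,\rho_K$, where $\rho_k$ has the constant coefficient $k$ on those clients.

For warehouses $i,i'$, let $G(i'\mid i)=\sum_j(c_{i'j}-c_{ij})^+$, summed over the core clients.

We use auxiliary clients $e_1,\dots,e_s$, $z_1$, $z_2$, and one client $f_\ell$ for each of the $2bK+1$ probes. Table 1 gives the remaining coefficients. All coefficients not mentioned are zero, including those of any further clients.

Table 1: Auxiliary coefficients

| Warehouse $i$ | Coefficients $c_{ij}$ on auxiliary clients | $\alpha_i$ |
|---|---|---|
| selector $(t,u)$ | $A$ on $e_t$ | $A$ |
| probe $\ell\ne\tau$ | $(h-1)\kappa_\ell$ on $f_\ell$; $B$ on $e_1$; $B-\kappa_\ell$ on $z_1$ | $(h-1)\kappa_\ell+B$ |
| $\tau$ | $(h-1)B$ on $f_\tau$; $B-1$ on $z_1$ | $hB+B-1$ |
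| carrier $i$ | $\max_uG((t,u)\mid i)$ on each $e_t$; $G(\ell\mid i)-\kappa_\ell$ on each $f_\ell$; $\theta_i$ on $z_2$ | $\sum_jc_{ij}-\beta$ |

Here

$$\theta_i=\max_{i'}\Big(\beta-\sum_{j\ne z_2}\min\{c_{ij},c_{i'j}\}\Big)^+,\tag{14}$$

where $i'$ ranges over the carriers other than $i$. Every probe, including $\tau$, satisfies $\alpha_\ell=h\kappa_\ell+c_{\ell z_1}$.

Because a carrier $i$ vanishes on $\omega^0$,

$$B\le c_{ie_t}\le A,\qquad0\le c_{if_\ell}\le(h-1)\kappa_\ell.\tag{15}$$

The lower bounds are attained by $\rho_K$ and the upper bounds by $\rho_0$. The core coefficients of a carrier and its coefficient on $f_\tau$ sum to $\beta$, so $\alpha_i\ge c_{ie_1}>0$. This proves (a). The core coefficients of $\rho_1$ do not depend on $C$ and are not all zero, so different matrices give nonproportional inequalities.

*Validity.* For $S\subseteq L$, let

$$V(S)=\sum_{j\in J}\max_{i\in S}c_{ij}-\sum_{i\in S}\alpha_i,$$

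where an empty maximum is 0. Validity for the UFL polytope means that $V(S)\le\beta$ for all $S$. Call $S$ *tight* if $V(S)=\beta$. The increment in $V$ from adding a new warehouse does not increase as $S$ grows. So if $S$ is tight, adding any collection of warehouses whose increments at $S$ are nonpositive leaves $V$ at most $\beta$. We examine three kinds of tight sets.

(T1) For a carrier $i$, the set $\{i\}$ is tight. By (15), the increment of a probe $\ell$ is

$$G(\ell\mid i)+\big((h-1)\kappa_\ell-c_{if_\ell}\big)+c_{\ell z_1}-\alpha_\ell=0.$$

The increment of a selector $(t,u)$ is $G((t,u)\mid i)-c_{ie_t}\le0$. For each $t$ it is zero for some $u$, and it is zero for all $u$ if $i=\rho_0$. The increment of another carrier $i'$ is

$$\beta-\sum_{j\ne z_2}\min\{c_{ij},c_{i'j}\}-\min\{\theta_i,\theta_{i'}\}\le0.$$

If $\theta_i>0$ and $i'$ attains the maximum in (14), then $\theta_{i'}\ge\theta_i$ and this increment is zero.

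(T2) The set $\{\tau\}$ is tight. The increment of a selector is $A-A=0$. The increment of another probe $\ell$ is $(h-1)\kappa_\ell+B-\alpha_\ell=0$.

(T3) For a cell $\omega$, let $S_\omega=\{(t,\omega_t):t\in[s]\}$. These selectors collect $K$ from every core client outside $\omega$ and nothing from $\omega$, so $S_\omega$ is tight. The increment of a probe $\ell$ is $\kappa_\ell+(h-1)\kappa_\ell+c_{\ell z_1}-\alpha_\ell=0$. The increment of another selector is at most $B-A\le0$.

By (T1) and (T2), it remains to consider sets $S$ that contain neither a carrier nor $\tau$. If $S$ has no selector with first index $t$, adding one does not decrease $V$, provided $t\ge2$ or $S$ has no probe. Make all such additions. If $S$ now contains some $S_\omega$, then $V(S)\le\beta$ by (T3).

Otherwise $S$ contains $\nu\ge1$ probes and no selector with first index 1. Deleting one of two selectors with the same first index does not decrease $V$. So we may assume that $S$ has exactly one selector for each $t\ge2$. Let $Z$ be the contribution of the core clients to $V(S)$. Table 1 gives

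$$V(S)\le Z+2B-\nu B.$$

If $\nu\ge3$, this is at most $\beta$, since $Z\le hB$. If $\nu\le2$, note that the selectors of $S$ all vanish on $a$ of the cells, and the probes collect at most $2K\le B/2$ from each of these. Hence $Z\le hB-aB/2\le hB-2B$, and again $V(S)\le\beta$. The inequality is therefore valid.

*Facet property.* Let $c'x=\beta'+\alpha'y$ hold at all roots with at most $s+1$ open warehouses. We show that it is a multiple of $cx=\beta+\alpha y$, which proves (b). Every tight set used below has at most $s+1$ elements. For such a set $S$, comparing two roots gives the following rules.

- (R1) If $c_{ij}=0$ for all $i\in S$, then $c'_{ij}=0$ for all $i\in S$.
- (R2) If $i,i'\in S$ both have the largest coefficient on $j$ within $S$, then $c'_{ij}=c'_{i'j}$.
- (R3) Suppose $i\notin S$, $|S|\le s$, and $S\cup\{i\}$ is also tight. Let $H$ be the set of clients on which $i$ has a strictly larger coefficient than every member of $S$. For $j\in H$, let $i(j)\in S$ have the largest coefficient on $j$ within $S$. Then $\alpha'_i=\sum_{j\in H}(c'_{ij}-c'_{i(j)j})$.

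*Step 1: $c'_{ij}=0$ whenever $c_{ij}=0$.* We apply (R1). For a carrier or for $\tau$, use $\{i\}$. For any other warehouse $i$, use $\{\tau,i\}$ when $j$ is one of the $e_t$. In the remaining cases, use a set $S_\omega$ containing $i$ if $i$ is a selector, and a set $S_\omega\cup\{i\}$ if $i$ is a probe. When $j$ is a core client, take $\omega$ to be its cell.

*Step 2: the core clients.* Rule (R3) for $S_\omega$ and a probe $\ell$ gives

$$\sum_{g\in[b]}c'_{\ell,(\omega,g)}=\alpha'_\ell-c'_{\ell f_\ell}-c'_{\ell z_1}.\tag{16}$$

The right side does not depend on $\omega$. So for the plain probe $(g,k)$, the entry of $c'$ on $(\omega,g)$ is a number $\psi_g(k)$ independent of $\omega$. Put $\psi_g(0)=0$. Step 1 and (R2) show that

$$c'_{i,(\omega,g)}=\psi_g\big(c_{i,(\omega,g)}\big)$$

in each of the following cases:

- $i$ is a carrier or $\tau$: pair it with the plain probe that has the same positive coefficient on $(\omega,g)$.
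- $i$ is a selector: add the plain probe $(g,K)$ to a set $S_{\omega'}$ containing $i$.
- $i$ is a shifted probe and $\omega\ne\omega^0$: pair it with the carrier $\rho_k$ that has the same coefficient on $(\omega,g)$.

For the shifted probe $(g,k)$, equation (16) at $\omega^1$ and $\omega^2$ now yields

$$\psi_g(k-1)+\psi_{g+1}(1)=\psi_g(k).$$

The case $k=1$ shows that all $\psi_g(1)$ have a common value $\lambda$. Induction gives $\psi_g(k)=\lambda k$. By (16) at $\omega^0$ and $\omega^2$, the entry of $c'$ for this probe on $(\omega^0,g)$ is also $\lambda k$.

Thus $c'=\lambda c$ on all core clients. Subtracting $\lambda(c,\alpha,\beta)$, we may assume that $c'$ vanishes there. It remains to show that all other coefficients vanish.

*Step 3: selectors.* Rule (R3) for $\{\rho_0\}$ and $(t,u)$ gives $\alpha'_{(t,u)}=0$, because $H$ contains only core clients. Rule (R3) for $\{\tau\}$ and $(t,u)$ then gives $c'_{(t,u),e_t}=0$. A root with open set $S_\omega$ gives $\beta'=0$.

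For a carrier $i$ and $t\in[s]$, choose $u$ so that $\{i,(t,u)\}$ is tight. We obtain $c'_{ie_t}=0$, from (R2) if $c_{ie_t}=A$ and from (R3) otherwise.

*Step 4: probes.* Rule (R3) for $\{\rho_0\}$ and a probe $\ell$ gives $\alpha'_\ell=c'_{\ell z_1}$. Hence $c'_{\ell f_\ell}=0$ by (16).

Let $\ell\ne\tau$. Rule (R2) for $\{\rho_K,\ell\}$ gives $c'_{\ell e_1}=c'_{\rho_Ke_1}=0$. Rule (R3) for $\{\tau\}$ and $\ell$, where $H=\{f_\ell,e_1\}$, gives $\alpha'_\ell=0$, and so $c'_{\ell z_1}=0$.

Finally, $\tau$ and the plain probe $(1,1)$ have equal coefficients on $z_1$. By (R2), $c'_{\tau z_1}=0$, and so $\alpha'_\tau=0$.

*Step 5: carriers.* Let $i$ be a carrier and $\ell$ a probe. The tight set $\{i,\ell\}$ gives $c'_{if_\ell}=0$, by (R2) if $c_{if_\ell}=c_{\ell f_\ell}$ and by (R3) otherwise. Now $c'$ vanishes on every client except possibly $z_2$, and the tight set $\{i\}$ gives $\alpha'_i=c'_{iz_2}$.

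If $\theta_i=0$, both numbers vanish by Step 1. If $\theta_i>0$, then (T1) provides a carrier $i'$ with $\{i,i'\}$ tight and $\theta_{i'}\ge\theta_i$. In (R3) for $\{i'\}$ and $i$ we have $z_2\notin H$, so $\alpha'_i=0$ and $c'_{iz_2}=0$. This completes the proof of (b).

For (c), a root with open set $\{\tau\}$ can leave every $e_t$ unserved. Every other client can be left unserved in a root whose open set is a suitable $S_\omega$. $\square$

**Proof of Theorem 3** Take $s=1$, $b=4+\lfloor\sqrt{r/K}\rfloor$ and $a=4+\lfloor r/b\rfloor$. Then

$$(a-1)b\ge r,\qquad a\le4+\sqrt{rK},\qquad bK\le4K+\sqrt{rK},\qquad ab\le r+16+4\sqrt{rK}.$$

Let $|N'|=p+1$, and let $M'$ and the $M_j$ be singletons. Then $|L|=m-p-2$ and $|J|=n-p-1$. The hypothesis gives $|L|\ge q+a+2bK+K+2$ and $|J|\ge ab+2bK+4$. Append zero rows and columns to $C$ so that Proposition 1 applies. Divide the resulting inequality by $\min_i\alpha_i$ and apply Corollary 1. $\square$

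### 3.2 Upper Bounds

Parts (a) and (c) of the next proposition adapt the volume argument for general 0/1 polytopes, which is due to Bárány; see [11, 14].

**Proposition 2** *Let $2\le p\le m$ and $D=m(n+1)$.*

*(a) $F\le(D+1)(n+1)^Dp^m$.*

*(b) $F\le mn+2^{m^p}(m+1)^n(1+m^p/n)^{mn}$.*

*(c) At most $(k+1)^{mn}p^m$ facets can be written as $cx\le\beta+\alpha y$ with $0\ne c\in\{0,\dots,k\}^{M\times N}$.*

**Proof** (a) By (1) and (3), $PS$ lies in a product of $n+1$ simplices whose volume is $p^m/(m!)^{n+1}$. Triangulate $PS$ using only its vertices. Each $D$-simplex has volume at least $1/D!$, so their number is at most

$$p^m\,\frac{D!}{(m!)^{n+1}}\le p^m(n+1)^D.$$

Each facet of $PS$ contains a facet of one of these simplices, and (a) follows.

(b) Let $cx\le\beta+\alpha y$ define a facet other than the $mn$ bounds $x_{ij}\ge0$. Then $c\ge0$, since $c_{ij}<0$ would force $x_{ij}=0$ in every root. Let $k_j$ be the number of distinct positive entries in column $j$ of $c$. Define the *pattern* of $c$ by replacing each positive entry with its rank among these $k_j$ values.

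Let $\mathcal T$ be the family of open sets of roots. There are at most $m^p$ subsets of $M$ of size at most $p$, so $|\mathcal T|\le m^p$. The roots are obtained by choosing $S\in\mathcal T$ and assigning each client to a warehouse of $S$ with largest coefficient; a client may also remain unserved if it has no positive coefficient in $S$. Thus $\mathcal T$ and the pattern determine the facet.

Consider the triples $(c',\alpha',\beta')$ in which $c'$ vanishes wherever $c$ does, and $c'_{ij}=c'_{i'j}$ whenever $c_{ij}=c_{i'j}$. They form a space of dimension $\sum_jk_j+m+1$. On this space, all roots with the same open set impose the same equation $c'x=\beta'+\alpha'y$. The common solutions form a line, so $\sum_jk_j\le|\mathcal T|\le m^p$.

There are at most $2^{m^p}$ choices of $\mathcal T$ and at most $(m+1)^n$ choices of $(k_j)$. For given $(k_j)$, the inequality of arithmetic and geometric means bounds the number of patterns by

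$$\prod_j(k_j+1)^m\le(1+m^p/n)^{mn}.$$

(c) Fix $c\ne0$. For a facet $cx\le\beta+\alpha y$, let $E(\alpha,\beta)$ be the convex hull of the $y$-parts of its roots. It is full-dimensional in $\mathbb R^m$, since no nonzero equation in $y$ alone holds on the facet. Its volume is therefore at least $1/m!$.

For a second facet $cx\le\tilde\beta+\tilde\alpha y$, the nonzero affine function $(\beta-\tilde\beta)+(\alpha-\tilde\alpha)y$ is nonpositive on $E(\alpha,\beta)$ and nonnegative on $E(\tilde\alpha,\tilde\beta)$. So these sets have disjoint interiors. All of them lie in a simplex of volume $p^m/m!$. Hence each $c$ belongs to at most $p^m$ facets. $\square$

### 3.3 Counting the Facets

**Proof of Theorem 4** *Lower bounds.* Let $s=\min\{p-1,R\}$. Since $n\le m^R$, we have $\mu=\min\{m,n,m^{s+1}/n\}$. For (a) and (b), put $(m_0,n_0)=(m,n)$. For (c), put $(m_0,n_0)=(m-p-2,\ n-p-1)$. In either case

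$$\mu_0=\min\{m_0,\ n_0,\ m_0^{s+1}/n_0\}$$

is within a constant factor of $\mu$. Set

$$\eta=\frac1{\log\mu_0},\qquad K=\lfloor\eta^{s+1}\mu_0\rfloor,\qquad b=4+\Big\lfloor\frac{n_0}{(\eta m_0)^s}\Big\rfloor.$$

Then $\eta\to0$, $\eta m_0\to\infty$, $b=o(n_0)$, and $\log(K+1)=(1-o(1))\log\mu$. The definition of $\mu_0$ gives $n_0\mu_0/m_0^s\le\min\{m_0,n_0\}$. So eventually

$$bK\le4\eta^{s+1}\mu_0+\eta\,n_0\mu_0/m_0^s\le5\eta\min\{m_0,n_0\}.$$

Now take

$$a=\Big\lfloor\Big(\frac{n_0-2bK-s-3}{b}\Big)^{1/s}\Big\rfloor,\qquad q=m_0-sa-2bK-K-2.$$

We have $a\to\infty$ and $a\le\eta m_0$, and $s$ is bounded. Therefore $q=(1-o(1))m_0$ and $(a^s-1)b=(1-o(1))n_0$. Proposition 1 applies with $|L|=m_0$ and $|J|=n_0$. It produces

$$(K+1)^{q(a^s-1)b}=\mu^{(1-o(1))m_0n_0}$$

distinct facets of $P(L,J)$. With $L=M$ and $J=N$, this proves the lower bounds in (a) and (b).

For (c), let $|N'|=p+1$, let $M'$ and the $M_j$ be singletons, and apply Corollary 1 to each of these facets. The seeds are distinct. The resulting inequalities (9) all have coefficient 1 on $x_{ij}$ for $j\in N'$, $i\in M_j$, so they define distinct facets.

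*Upper bounds.* Since $p\le m\le n^R$, Proposition 2(a) gives

$$\log F\le(1+o(1))\,mn\log n.\tag{17}$$

If $n\ge m^{p-1}$, then $\mu=m^p/n$ and $m^p\le mn$. Proposition 2(b) then gives $\log F\le mn\log(1+\mu)+O(mn)$, which is the bound required in both (a) and (b).

If $n<m^{p-1}$, then $\mu=\min\{m,n\}$ and $\log n\le R\log\mu$, so (17) completes (a).

Finally, if $n\le m^{1+o(1)}$, then $\mu\ge\min\{m,n,m^2/n\}\ge n^{1-o(1)}$, so (17) completes (b). $\square$

## References

[1] P. Avella and A. Sassano, "On the p-Median Polytope," *Mathematical Programming* 89, 395-411 (2001).

[2] M. Baïou, F. Barahona, and J. Correa, "On the p-Median Polytope and the Intersection Property: Polyhedra and Algorithms," *SIAM Journal on Discrete Mathematics* 25, 1-20 (2011).

[3] I. Bárány and A. Pór, "On 0-1 Polytopes with Many Facets," *Advances in Mathematics* 161, 209-228 (2001).

[4] F. Castillo and L. Ferroni, "Almost Factorial Many Facets for 0/1-Polytopes," arXiv:2608.27247 (2026).

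[5] D.C. Cho, E.L. Johnson, M.W. Padberg, and M.R. Rao, "On the Uncapacitated Plant Location Problem I: Valid Inequalities and Facets," *Mathematics of Operations Research* 8, 579-589 (1983).

[6] D.C. Cho, M.W. Padberg, and M.R. Rao, "On the Uncapacitated Plant Location Problem II: Facets and Lifting Theorems," *Mathematics of Operations Research* 8, 590-612 (1983).

[7] G. Cornuéjols and J.-M. Thizy, "Some Facets of the Simple Plant Location Polytope," *Mathematical Programming* 23, 50-74 (1982).

[8] I.R. de Farias, Jr., "A Family of Facets for the p-Median Polytope," Department of Industrial Engineering, State University of New York at Buffalo (2000).

[9] S. de Vries, M.E. Posner, and R.V. Vohra, "Polyhedral Properties of the K-Median Problem on a Tree," *Mathematical Programming* 110, 261-285 (2007).

[10] D. Erlenkotter, "A Dual-Based Procedure for Uncapacitated Facility Location," *Operations Research* 26, 992-1009 (1978).

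[11] T. Fleiner, V. Kaibel, and G. Rote, "Upper Bounds on the Maximal Number of Facets of 0/1-Polytopes," *European Journal of Combinatorics* 21, 121-130 (2000).

[12] L. Galli, A.N. Letchford, and S.J. Miller, "New Valid Inequalities and Facets for the Simple Plant Location Problem," *European Journal of Operational Research* 269, 824-833 (2018).

[13] W. Zhao and M.E. Posner, "A Large Class of Facets for the K-Median Polytope," *Mathematical Programming* 128, 171-203 (2011).

[14] G.M. Ziegler, "Lectures on 0/1-Polytopes," in *Polytopes: Combinatorics and Computation*, DMV Seminar 29, 1-41, Birkhäuser (2000).
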